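# A Polynomial-Time Approximation Scheme for Cardinality-Aware Set Prediction and Top-$k$ Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time approximation scheme for the cardinality-aware loss of Cortes et al. (2024). For every fixed $\eta>0$, the algorithm returns a set predictor with loss at most $(1+\eta)\,\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the joint optimum over linear scorers and linear selectors among a fixed number of cardinalities. The bound has no minimizability gap. For top-$k$ classification, one learned ranking attains the analogous guarantee for all $k$ at once with $\lfloor(1+\eta)k\rfloor$ labels. For fixed $k$, exactly $k$ labels suffice.

The only distributional assumption is that each class has density at most $\kappa$ times that of some unknown Gaussian, which may differ between classes. The running time is polynomial in the dimension, the number of labels, $\kappa$ and $1/\epsilon$. The main tool compares such a distribution with an arbitrary one on all functions of a few halfspaces, in time polynomial in $\kappa$.

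## 1 Introduction

A top-$k$ classifier returns $k$ labels and is correct if the true label is among them. This suits tasks with ambiguous inputs or many similar classes. Since some inputs are more ambiguous than others, it is also natural to let $k$ depend on the input and to charge for the size of the returned set.

Cortes et al. (2024) formalize this trade-off as the *cardinality-aware loss*. They train a scorer and then a cardinality selector by minimizing surrogate losses, and they analyze both stages through $\mathcal H$-consistency bounds. Their aim is an efficient method with a guarantee relative to the hypothesis set actually used. However, the bounds contain a minimizability gap, which need not be small for linear scores.

For $k\ge2$, this gap reflects a real failure. Yang and Koyejo (2020) ask whether surrogate minimization finds a perfect top-$k$ predictor whenever a linear one exists. They show that cross-entropy does not, and the losses that they show to succeed are non-convex. Cortes et al. (2024, Appendix C) extend the negative answer to the other comp-sum losses they study. The difficulty is that an example tells us that its label beats all but $k-1$ competitors, without saying which ones. The set of perfect scorers is therefore not convex.

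We ask whether any efficient algorithm can compete with the best linear cardinality-aware predictor. We show that one can, up to a factor $1+\eta$, when every class is dominated by a polynomial multiple of a Gaussian. No realizability or margin condition is needed, and the exponent of the running time depends neither on $k$ nor on the number of labels $n$. We know of no earlier algorithm for $k\ge 2$ that is polynomial in $n$, the dimension and $1/\epsilon$, even for top-$k$ separable data with standard Gaussian inputs.

The closest earlier results concern single-label prediction. For halfspaces under well-behaved marginals, Kalai et al. (2008) obtain additive error, Awasthi et al. (2017) a constant factor, and Daniely (2015) an approximation scheme on the sphere. Vempala (2010) learns low-dimensional convex concepts under the Gaussian by finding the relevant subspace. Diakonikolas et al. (2025) grow such a subspace using conditional moments. They obtain a constant factor for multi-class linear classifiers under the Gaussian, at a cost exponential in $\mathrm{poly}(n/\epsilon)$. Diakonikolas, Kane and Ma (2026) study robust learning of multi-index models under log-concave marginals. The list Perceptron of Moran et al. (2023) returns $k$ labels, but assumes that the true label is ranked first.

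Our proof has two parts.

1. **From sets to a few halfspaces.** Whether a label is in the top $k$ depends on $n-1$ halfspaces. We replace this event by a contest against constantly many competitors, drawn from a clipped version of the current model. The training loop is that of multiaccuracy and loss outcome indistinguishability (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Gopalan et al., 2023). The contests and their weights are new, and they make the error multiplicative.

2. **Comparing distributions on rare events.** Each contest occurs on an event of polynomially small probability, on which the data may be far from Gaussian. We show how to compare such a distribution with any other on all functions of a few halfspaces. The key step finds a subspace of dimension only $O(\log(d\kappa))$, where $d$ is the input dimension, so that exhaustive search takes polynomial time.

The second part uses polynomial filtering (Diakonikolas et al., 2018), moment-matching certificates (Gollakota et al., 2023), and the subspace growth mentioned above. It also draws on projection pursuit and non-Gaussian component analysis (Huber, 1985; Blanchard et al., 2006; Sasaki et al., 2016). Counting non-Gaussian directions by entropy follows the proof of Chang's lemma by Impagliazzo et al. (2014).

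Section 2 states the problem, Section 3 gives the algorithm, and Section 4 presents the guarantees and their limits. The appendices contain the proofs.

## 2 Cardinality-aware set prediction with linear scores

### 2.1 Problem formulation and loss function

**Problem setup.** Examples $(x,y)\in\mathbb R^d\times[n]$ are drawn i.i.d. from $\mathcal D$. Let $\mathcal H$ be the set of scorers $h(x,j)=w_j\cdot x+b_j$. We write $\mathrm{top}_k(h,x)$ for the $k$ labels of highest score, with ties broken by index.

Halfspaces are affine and may be open or closed. They include $\emptyset$ and $\mathbb R^d$. A *function of $s$ halfspaces* has the form $F(1_{H_1},\dots,1_{H_s})$. Let $\mathcal B_s$ be the set of such functions with values in $[0,1]$, and $\mathcal R_s$ the set of those with values in $[n]$. Members of $\mathcal R_s$ are our *selectors*. A linear selector over a set $\mathcal K\subseteq[n]$ of cardinalities belongs to $\mathcal R_s$ with $s=\binom{|\mathcal K|}{2}$.

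**Loss function.** A *cost* is a function $c\colon[n]\to[0,\infty]$ that is finite somewhere. The loss of a predictor $S$ of non-empty sets is
$$\mathcal E_c(S)=\mathbb P[y\notin S(x)]+\mathbb E\,c(|S(x)|).$$
Cortes et al. (2024) take $c=\lambda\,\mathsf{cost}$, with main examples $\mathsf{cost}(k)=k$ and $\mathsf{cost}(k)=\log k$. The learner may return any predictor that can be evaluated in polynomial time. Time is counted in operations on real numbers.

### 2.2 Gaussian-dominated classes

**Definition 1.** The distribution $\mathcal D$ is *$\kappa$-dominated*, for $\kappa\ge1$, if for every label $j$ there is a non-degenerate Gaussian $\gamma_j$ with
$$\mathbb P[x\in A,\ y=j]\le\kappa\,\gamma_j(A)\qquad\text{for all Borel }A\subseteq\mathbb R^d.$$

The learner knows $\kappa$ but not the $\gamma_j$. This is a class-wise form of the smoothness condition of Haghtalab et al. (2020). It holds in each of the following cases:

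- The inputs are Gaussian and the labels are arbitrary.
- The inputs are Gaussian conditioned on any event of probability at least $1/\kappa$, and the labels are arbitrary.
- Each class is an arbitrary reweighting of its own Gaussian by a density bounded by $\kappa$.

In particular, a class may be multimodal, or may lie within distance about $1/\kappa$ of a decision boundary.

## 3 Cardinality-aware algorithm

Fix $\eta\in(0,1]$, an integer $s\ge0$, and a finite family $\mathcal C$ of costs. Put
$$k^+=\min\{n,\lfloor(1+\eta)k\rfloor\},\qquad \beta=\frac{\eta^2}{20\cdot2^s},\qquad m=\lceil\beta^{-3}\rceil.$$

**Prediction.** The algorithm learns a model $q$, which maps each $x$ to a probability vector on $[n]$. Let $T_i(x)$ be the sum of all but the $i$ largest entries of $q(x)$. The loss predicted by the model is
$$\phi_c(x)=\min_{i\in[n]}\{T_i(x)+c(i)\}.$$
The predictor $S_{q,c}(x)$ returns the $i$ most probable labels under $q(x)$, for a minimizing $i$.

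**Contests.** Fix $c\in\mathcal C$ and $k$ with $k^+<n$. Let $\tau$ be the $(k^++1)$-th largest entry of $q(x)$. If $\tau>0$, define the following functions of $x$:
$$Z=\sum_j\min\{q_j,\tau\},\qquad \pi_j=\frac{\min\{q_j,\tau\}}Z,\qquad \theta=1-\frac{k\tau}Z,$$
$$\sigma=\min\{Z,\phi_c/\theta\},\qquad \omega_j=\frac{\sigma\pi_j}{q_j},\qquad a=\lfloor(\theta-\beta)(m+1)\rfloor,$$
with $0/0=0$. If $\tau=0$, take $\sigma=\omega_j=0$, $\theta=1$ and $\pi$ uniform, and define $a$ by the same formula.

Competitors will be drawn from $\pi$. When $\tau>0$, every set of $k$ labels misses at least $\theta$ of the mass of $\pi$. For $J\in[n]^m$ and $b\in\{0,\dots,m\}$, attach to label $j$ the *weight*
$$\omega_{j,J,b}=\omega_j\,\pi_{J_1}\cdots\pi_{J_m}\,1_{a=b}\in[0,1].$$
Over all $c$ and $k$, there are at most $N_0=|\mathcal C|\,n^{m+2}(m+1)$ weights.

**Training.** A *test* is a pair $(j,t)$ with $t\colon\mathbb R^d\to[-1,1]$. Its residual is
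$$\mathrm{res}(j,t)=\mathbb E\big[t(x)(1_{y=j}-q_j(x))\big].$$
Let $C_0$ be the constant of Theorem 2 below for the parameters $(s+m,\beta)$. Given $\epsilon\in(0,1)$, put
$$\epsilon_0=\frac{\epsilon}{2^{s+3}N_0},\qquad \Lambda=\log\frac{4\kappa(d+1)}{\epsilon_0},\qquad \alpha=\frac{\epsilon_0}{8}e^{-C_0\Lambda}.$$
Start from the uniform model and repeat the following steps with fresh samples.

1. Form the tests $(j,1_{j\notin S_{q,c}})$ for all $j$ and $c$, and the tests $(j,\omega)$ for all weights $\omega$ attached to $j$.
2. For each such $(j,\omega)$, estimate $P=\mathbb E[\omega1_{y=j}]$ and $P'=\mathbb E[\omega q_j]$ within $\epsilon_0/8$. If both estimates are at least $3\epsilon_0/8$, use rejection sampling to draw from
$$\nu(A)=\mathbb E[1_A\,\omega1_{y=j}]/P,\qquad \nu'(A)=\mathbb E[1_A\,\omega q_j]/P'.$$
Run the procedure of Theorem 2 on $(\nu,\nu')$, and add the test $(j,\omega t)$ for each $t$ it returns.
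3. Estimate all residuals within $\alpha/4$. If all estimates have absolute value at most $3\alpha/4$, return $q$.
4. Otherwise, take a violating test $(j,t)$. Add $\pm\alpha t(x)/2$ to $q_j(x)$, with the sign of the residual, and project $q(x)$ onto the simplex.

## 4 Theoretical guarantees

### 4.1 Comparing two distributions on functions of halfspaces

**Theorem 2.** For every $s\ge1$ and $\beta\in(0,1)$, there are a constant $C_0$ and an algorithm with the following property. The algorithm receives $\Lambda\ge\log(d+1)$ and samples from distributions $\nu,\nu'$ on $\mathbb R^d$. Assume that $\nu\le e^\Lambda\gamma_0$ for some unknown non-degenerate Gaussian $\gamma_0$. In time $e^{C_0\Lambda}$, the algorithm returns a list $\mathcal T$ of functions $\mathbb R^d\to[-1,1]$, each computable in time $e^{C_0\Lambda}$. With probability at least $1/2$,
$$\max_{t\in\mathcal T}|\mathbb E_\nu t-\mathbb E_{\nu'}t|\le e^{-C_0\Lambda}\quad\Longrightarrow\quad\sup_{f\in\mathcal B_s}|\mathbb E_\nu f-\mathbb E_{\nu'}f|\le\beta .$$

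Appendix A contains the proof. Nothing is assumed about $\nu'$. Taking the union of the lists from $i$ independent runs reduces the failure probability to $2^{-i}$.

The dependence on $\Lambda$ is what matters. A direct change of measure would require approximating halfspaces within $e^{-\Lambda}$ under $\gamma_0$, which takes polynomials of degree $e^{\Omega(\Lambda)}$. Even time $e^{\mathrm{poly}(\Lambda)}$ would make the algorithm of Section 3 only quasi-polynomial in $n$.

### 4.2 Guarantees for top-$k$ and cardinality-aware losses

**Theorem 3.** Fix $\eta\in(0,1]$ and $s\ge0$, and let $\mathcal D$ be $\kappa$-dominated. The algorithm of Section 3 can be run in time polynomial in $n,d,\kappa,|\mathcal C|,1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies, for all $c\in\mathcal C$, $h\in\mathcal H$ and $r\in\mathcal R_s$,
$$\mathcal E_c(S_{q,c})\le(1+\eta)\Big(\mathbb P\big[y\notin\mathrm{top}_{r(x)}(h,x)\big]+\mathbb E\,c\big(r(x)^+\big)\Big)+\epsilon .$$

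Appendix B proves the theorem and the two corollaries below. The corollaries have the same assumption, running time and confidence.

**Corollary 4 (top-$k$ loss).** For fixed $\eta\in(0,1]$, one can learn a single model $q$ such that, for every $k\in[n]$,
$$\mathbb P\big[y\notin\mathrm{top}_{k^+}(q,x)\big]\le(1+\eta)\inf_{h\in\mathcal H}\mathbb P\big[y\notin\mathrm{top}_k(h,x)\big]+\epsilon .$$

The competing scorer may change with $k$. For fixed $k$, choosing $\eta<1/k$ gives $k^+=k$. Hence $\kappa$-dominated, top-$k$ separable data can be learned to error $\epsilon$ with exactly $k$ labels in polynomial time.

**Corollary 5 (cardinality-aware loss).** Fix $\eta$ and $s$. Let $c=\lambda\,\mathsf{cost}$, where $\lambda>0$ and $\mathsf{cost}$ is non-negative and concave on $[1,\infty)$. One can learn a predictor $\widehat S$ with
$$\mathcal E_c(\widehat S)\le(1+\eta)\inf_{h\in\mathcal H,\ r\in\mathcal R_s}\mathcal E_c\big(x\mapsto\mathrm{top}_{r(x)}(h,x)\big)+\epsilon .$$

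This covers both the linear and the logarithmic cost. The infimum is over the scorer and the selector jointly, and the running time does not depend on $\lambda$.

### 4.3 Limits of the guarantees

Known lower bounds explain the form of these results, already for $n=2$ and $k=1$.

- Some assumption on the inputs is needed. If random XOR formulas are hard to refute, no polynomial-time learner attains a constant factor for halfspaces under all distributions (Daniely, 2016).
- For statistical query algorithms, the exponent must grow as $\eta\to0$. Excess error $\eta$ for halfspaces under the Gaussian requires complexity $d^{\Omega(1/\eta^2)}$ (Diakonikolas et al., 2021).

The next reduction explains the extra labels when $k$ is large.

**Proposition 6.** Suppose that, for standard Gaussian inputs and $n=k+1$, an algorithm returns exactly $k$ labels and has error at most $(1+\eta)\inf_{h\in\mathcal H}\mathbb P[y\notin\mathrm{top}_k(h,x)]+\eta/k$. Then it agnostically learns intersections of $k$ halfspaces under the Gaussian to excess error $3\eta$.

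Appendix C contains the proof. Hsu et al. (2022) show that, for a small constant excess error, this task requires statistical queries of tolerance $d^{-\widetilde\Omega(\log k)}$ or $2^{d^{\Omega(1)}}$ queries. So, for statistical query algorithms, $k^+$ cannot be replaced by $k$ while keeping the exponent independent of $k$.

## 5 Conclusion

For Gaussian-dominated classes, the best linear top-$k$ and cardinality-aware predictors can be matched in polynomial time up to any fixed factor $1+\eta$. The failure of comp-sum losses on top-$k$ separable data therefore does not signal a computational barrier for these distributions.

The result is theoretical. The learner is improper, and its exponent depends on $\eta$ and $s$ and is large. Practical running times, richer selectors and log-concave reference measures are left open.

## Appendix A. Proof of Theorem 2

### A.1 Conventions and standard facts

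We write $\gamma$ for the standard Gaussian on the space at hand, and $x_V$ for the projection of $x$ onto a subspace $V$. For a distribution $\mu$, put
$$D(\mu)=\mathrm{KL}(\mu\,\|\,\gamma),\qquad \widehat\mu(v)=\mathbb E_\mu e^{\mathrm iv\cdot x},\qquad \Delta_\mu(v)=\big|\widehat\mu(v)-e^{-|v|^2/2}\big|.$$

Constants, including those in $O(\cdot)$, depend only on the parameters declared fixed. We always have $d+1\le e^\Lambda$. By enlarging $\Lambda$, we may assume that it exceeds any given constant. *Efficient* means using time and samples $e^{O(\Lambda)}$.

An expectation with variance $e^{O(\Lambda)}$ can be estimated efficiently within $e^{-O(\Lambda)}$, with failure probability $e^{-\Lambda^2}$, by a median of means. We make $e^{O(\Lambda)}$ such estimates, each on fresh samples, and we condition on all of them being accurate.

We use the chain rule and convexity of relative entropy, and Pinsker's inequality. The Donsker–Varadhan inequality $\mathbb E_\mu f\le D(\mu)+\log\mathbb E_\gamma e^f$, applied to linear functions and to $|x_W|^2/4$, gives
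$$|\mathbb E_\mu x|^2\le2D(\mu),\qquad \mathbb E_\mu|x_W|^2\le4D(\mu)+(2\log2)\dim W.\tag{1}$$
We also use Gaussian hypercontractivity (Janson, 1997): a polynomial $p$ of degree at most $j$ satisfies $\|p\|_{L^b(\gamma)}\le b^{j/2}\|p\|_{L^2(\gamma)}$ for $b\ge2$.

**Lemma 7.** For every $s$ and $\xi>0$, there are $R\ge1$ and $\zeta\in(0,1)$ such that the following holds in every dimension. If $\Delta_\mu(v)\le2\zeta$ for all $|v|\le R$, then $|\mu(P)-\gamma(P)|\le\xi$ for every intersection $P$ of $s$ halfspaces.

*Proof.* After projecting onto the span of the normals, we may assume that the dimension is at most $s$. Suppose there are counterexamples with $R\to\infty$ and $\zeta\to0$. A subsequence has a fixed dimension, and it converges weakly to $\gamma$ by Lévy's continuity theorem. Weak convergence to a distribution with a density is uniform over convex Borel sets (Ranga Rao, 1962). This is a contradiction. ∎

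### A.2 Filtering

The next lemma adapts the filter of Diakonikolas et al. (2018).

**Lemma 8.** Fix $\rho\in(0,1)$ and let $D(\mu)\le\Lambda$. Let $\Phi=(\Phi_1,\dots,\Phi_N)$ be efficiently computable polynomials of degree at most $j$, orthonormal in $L^2(\gamma)$, where $1\le j\le\Lambda$ and $N=e^{O(\Lambda)}$. Put
$$\Lambda_1=(\Lambda+1)/\rho,\qquad M=Ne^{\Lambda_1}/\rho,\qquad \Lambda_2=\log(Me^{\Lambda_1}/\rho).$$
One can efficiently find a set $A$, with efficient membership, such that $\mu(A)\ge1-3\rho$, $|\Phi|^2\le M$ on $A$, and
$$\mathbb E_\mu[1_A|p|^2]\le4(e^2\Lambda_2/j)^j\,\mathbb E_\gamma|p|^2\qquad\text{for all }p\in\operatorname{span}\Phi .$$

*Proof.* Let $G=\{d\mu/d\gamma\le e^{\Lambda_1}\}$. Since $\mathbb E_\mu(\log d\mu/d\gamma)_+\le\Lambda+1$, we have $\mu(G)\ge1-\rho$. Start with $A=\{|\Phi|^2\le M\}$. By Markov's inequality, $\mu(G\setminus A)\le e^{\Lambda_1}N/M=\rho$.

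Put $T=(e^2\Lambda_2/j)^j\ge1$. Hypercontractivity with $b=\Lambda_2/j\ge2$ gives $\gamma(p^2>T)\le e^{-\Lambda_2}$ for every real $p\in\operatorname{span}\Phi$ of unit norm.

Estimate $\mathbb E_\mu[1_A\Phi\Phi^\top]$ within $1$ in operator norm. If the top eigenvalue of the estimate is at most $3T$, stop. The required inequality then holds for real $p$, and hence for complex $p$. Otherwise, the top eigenvector gives a unit $p$ with $\mathbb E_\mu[1_Ap^2]\ge2T$. Remove $\{p^2>T\}$ from $A$ and repeat.

Since $p^2\le M$ on $A$, each removal deletes mass at least $T/M\ge1/M$. So there are at most $M$ removals. Together they delete mass at most $Me^{\Lambda_1}e^{-\Lambda_2}=\rho$ from $G$. ∎

### A.3 Features for low frequencies

**Lemma 9.** Fix $R\ge1$ and $\rho\in(0,1)$. There is a constant $c_0>0$ with the following property. If $D(\mu)\le\Lambda$, one can efficiently find an efficiently computable map $\Psi\colon\mathbb R^d\to\mathbb R^N$, with $N$ and $\sup|\Psi|$ at most $e^{O(\Lambda)}$. For each $|v|\le R$ there is $\alpha_v\in\mathbb C^N$ with $|\alpha_v|=O(1)$ such that
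$$\mathbb E_{\mu'}\big|e^{\mathrm iv\cdot x}-\alpha_v\cdot\Psi(x)\big|^2\le\rho^2,\qquad |\widehat{\mu'}(v)-\widehat\mu(v)|\le3\rho$$
for every distribution $\mu'$ with $\|\mathbb E_{\mu'}\Psi\Psi^\top-\mathbb E_\mu\Psi\Psi^\top\|_{\rm op}\le c_0$.

*Proof.* Put $\rho_0=\rho^2/11$, and choose a constant $K$ with $R^K(2K)^{K/2}/K!\le\rho_0$.

**Step 1: few directions have large moments.** Apply Lemma 8, with parameter $\rho_0$, to all polynomials of degree at most $2K$. This gives a set $A_1$ such that $\mathbb E_\mu[1_{A_1}p^2]\le O(\Lambda^{2K})\,\mathbb E_\gamma p^2$ for these polynomials.

Let $\mathbf H_i(x)$ be the normalized Hermite tensor of order $i$. It satisfies $\langle\mathbf H_i(x),u^{\otimes i}\rangle=\mathrm{He}_i(u\cdot x)/\sqrt{i!}$ for unit $u$, and $\mathbb E_\gamma\langle\mathbf H_i,\mathbf T\rangle^2=\|\mathbf T\|_F^2$ for symmetric $\mathbf T$. Put $\mathbf T_i=\mathbb E_\mu[1_{A_1}\mathbf H_i]$ for $1\le i\le2K$. Then
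$$\|\mathbf T_i\|_F^2=\mathbb E_\mu\big[1_{A_1}\langle\mathbf H_i,\mathbf T_i\rangle\big]\le O(\Lambda^K)\,\|\mathbf T_i\|_F,$$
so $\|\mathbf T_i\|_F=O(\Lambda^K)$.

Let $\vartheta$ be a small constant. Estimate each $\mathbf T_i$ within $\vartheta$ in Frobenius norm, and flatten it into a $d\times d^{i-1}$ matrix. Let $U$ be the span of all left singular vectors with singular value at least $\vartheta$. Then $\dim U=O(\Lambda^{2K})$, and $|\langle\mathbf T_i,u^{\otimes i}\rangle|\le2\vartheta$ for unit $u\perp U$. Expanding $(u\cdot x)^{2K}$ in Hermite polynomials gives, for small enough $\vartheta$,
$$\mathbb E_\mu\big[1_{A_1}(u\cdot x)^{2K}\big]\le(2K-1)!!+1\le(2K)^K\qquad\text{for unit }u\perp U.\tag{2}$$

**Step 2: degree $O(\sqrt\Lambda)$ is affordable on $U$.** Choose a constant $C_1$ such that, in Lemma 8, $\Lambda_2\le C_1\Lambda$ whenever $\log N\le(K+1)\Lambda$. Put $j=\lceil2e^2R\sqrt{C_1\Lambda}\rceil$.

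Let $\Phi$ be the Hermite basis, with $\Phi_1=1$, of the polynomials of degree at most $j$ in $x_U$ and at most $K$ in $x_{U^\perp}$. For large $\Lambda$, we have $j+K\le\Lambda$ and
$$\log N\le K\log(d+1)+j\log(\dim U+1)\le(K+1)\Lambda .$$
Apply Lemma 8 to $\Phi$, with parameter $\rho_0$, to obtain $A_2$. Put $A=A_1\cap A_2$ and $\Psi=1_A\Phi$. Note that $\mu(A)\ge1-6\rho_0$.

**Step 3: approximation.** Let $\exp_j$ denote the Taylor polynomial of $\exp$ of degree $j-1$. Write $v\cdot x=a+b$, with $a=v_U\cdot x$ and $b=v_{U^\perp}\cdot x$. Define $\alpha_v$ by $\alpha_v\cdot\Phi=\exp_j(\mathrm ia)\exp_K(\mathrm ib)$. Then $|\alpha_v|\le\|e^{|a|+|b|}\|_{L^2(\gamma)}=O(1)$. Taylor's theorem gives, at every point,
$$|e^{\mathrm iv\cdot x}-\alpha_v\cdot\Phi|\le|p_1|+|p_2|,\qquad p_1=\frac{b^K}{K!},\quad p_2=\frac{a^j}{j!}\exp_K(\mathrm ib).$$
Both $p_1$ and $p_2$ lie in $\operatorname{span}\Phi$ and have norm $O(1)$ in $L^2(\gamma)$.

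By (2), $\|1_Ap_1\|_{L^2(\mu)}\le\rho_0$. Under $\gamma$, the variables $a$ and $b$ are independent, and $\mathbb E_\gamma a^{2j}\le R^{2j}j^j$. So Lemma 8 gives, for large $\Lambda$,
$$\|1_Ap_2\|_{L^2(\mu)}\le O(1)\Big(\frac{e^2C_1\Lambda}{j}\Big)^{\frac{j+K}2}\frac{R^jj^{j/2}}{j!}\le O(\Lambda^{K/2})\Big(\frac{e^2R\sqrt{C_1\Lambda}}{j}\Big)^j\le O(\Lambda^{K/2})\,2^{-j}\le\rho_0 .$$

For any $\mu'$,
$$\mathbb E_{\mu'}|e^{\mathrm iv\cdot x}-\alpha_v\cdot\Psi|^2\le1-\mathbb E_{\mu'}\Psi_1^2+2\,\mathbb E_{\mu'}\big[1_A(|p_1|^2+|p_2|^2)\big].$$
At $\mu'=\mu$, the right side is at most $10\rho_0$. It is an $O(1)$-Lipschitz function of $\mathbb E_{\mu'}\Psi\Psi^\top$ in operator norm. This proves the first claim for small $c_0$.

Finally, $\mathbb E_{\mu'}\Psi$ is the first column of that matrix. For small $c_0$, the expectations of $\alpha_v\cdot\Psi$ under $\mu$ and $\mu'$ therefore differ by at most $\rho$. Together with the first claim for $\mu$ and for $\mu'$, this gives the second claim. ∎

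### A.4 Finding a non-Gaussian direction

Searching the subspace $U$ above would take time $e^{\mathrm{poly}(\Lambda)}$. A denoising regression reduces the search to dimension $O(\Lambda)$.

**Lemma 10.** Fix $R\ge1$ and $\zeta\in(0,1)$. Suppose $D(\mu)\le\Lambda$ and $\mathbb E_\mu|x|^4\le e^\Lambda$. An efficient algorithm either returns $v$ with $\Delta_\mu(v)\ge\zeta/4$, or correctly reports that $\Delta_\mu(v)\le\zeta$ for all $|v|\le R$.

*Proof.* Draw $x\sim\mu$ and $g\sim\gamma$ independently, and put $z=(x+g)/\sqrt2$ and $z'=(x-g)/\sqrt2$. By rotation invariance, the law of $(z,z')$ has relative entropy at most $\Lambda$ with respect to the standard Gaussian on $\mathbb R^{2d}$. The same bound then holds for each of its two marginals. The chain rule and (1) give
$$\mathbb E\,\big|\mathbb E[z'\mid z]\big|^2\le2\Lambda.\tag{3}$$

**Step 1: a matrix of small trace.** Apply Lemma 9 to the law of $z$, with radius $\sqrt2R$ and a small constant $\rho$. Define
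$$\Gamma=\mathbb E\,\Psi(z)\Psi(z)^\top,\qquad B=\mathbb E\,z'\Psi(z)^\top,\qquad J=B(\Gamma+I)^{-1}B^\top .$$
For every $u$,
$$u^\top Ju=\sup_{\alpha\in\mathbb R^N}\Big\{2\,\mathbb E[(u\cdot z')(\alpha\cdot\Psi)]-\mathbb E(\alpha\cdot\Psi)^2-|\alpha|^2\Big\}\le\mathbb E\big(\mathbb E[u\cdot z'\mid z]\big)^2 .$$
So $\operatorname{tr}J\le2\Lambda$ by (3). Also, by (1), the matrix $\mathbb E\,z'z'^\top$ has at most $7\Lambda$ eigenvalues that are at least $2$.

Let $\vartheta$ be a small constant. Estimate $J$ within $\vartheta/2$ and $\mathbb E\,z'z'^\top$ within $1$, in operator norm. This is efficient, because $\Gamma+I\succeq I$ and all relevant moments are $e^{O(\Lambda)}$. Let $W$ be the span of the eigenvectors of the two estimates with eigenvalues at least $\vartheta$ and at least $3$, respectively. Then $\dim W=O(\Lambda)$. Every unit $u\perp W$ satisfies $u^\top Ju\le2\vartheta$ and $\mathbb E(u\cdot z')^2\le4$.

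For such $u$ and $|v|\le\sqrt2R$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[(u\cdot z')e^{\mathrm iv\cdot z}]\big|\le|u^\top B\alpha_v|+2\rho\le\sqrt{2\vartheta\,(4+|\alpha_v|^2)}+2\rho .\tag{4}$$
Here we used $\mathbb E|\alpha_v\cdot\Psi|^2\le(1+\rho)^2\le4$. Choose $\rho$, and then $\vartheta$, so that the right side of (4) is at most $\zeta e^{-R^2}/(6R)$.

**Step 2: it suffices to search $W$.** Put $G(v)=\widehat\mu(v)e^{|v|^2/2}$. Since $\mathbb E[g\,e^{\mathrm iv\cdot g}]=\mathrm iv\,e^{-|v|^2/2}$, independence gives
$$\sqrt2\,\mathbb E\big[(u\cdot z')e^{\mathrm i\sqrt2\,v\cdot z}\big]=\mathbb E\big[u\cdot(x-g)\,e^{\mathrm iv\cdot(x+g)}\big]=-\mathrm i\,e^{-|v|^2}\,\partial_uG(v).$$
By (4), $|\partial_uG(v)|\le\zeta/(4R)$ for unit $u\perp W$ and $|v|\le R$. Integrating from $v_W$ to $v$ gives $|G(v)-G(v_W)|\le\zeta/4$. Since $\Delta_\mu(v)=e^{-|v|^2/2}|G(v)-1|$ and $|v_W|\le|v|$, we obtain
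$$\Delta_\mu(v)\le\Delta_\mu(v_W)+\zeta/4\qquad\text{for }|v|\le R.\tag{5}$$

**Step 3: the search.** Take the points of norm at most $R+1$ in an orthogonal grid of $W$ with spacing $\vartheta'/\sqrt\Lambda$, where $\vartheta'$ is a small constant. They correspond to integer vectors of squared norm $O(\Lambda)$. Their number is therefore at most $e^{O(\Lambda)}\big(\sum_{i\in\mathbb Z}e^{-i^2}\big)^{\dim W}=e^{O(\Lambda)}$.

Round the coordinates of $v_W$ to adjacent grid values, independently and without bias, and call the result $v'$. By (1), the expectation over the rounding of
$$\mathbb E_\mu((v'-v_W)\cdot x)^2+|v'-v_W|^2$$
is at most $(\vartheta'^2/\Lambda)(\mathbb E_\mu|x_W|^2+\dim W)=O(\vartheta'^2)$. For small $\vartheta'$, some listed point therefore satisfies $|\Delta_\mu(v')-\Delta_\mu(v_W)|\le\zeta/4$.

Estimate $\Delta_\mu$ at all listed points within $\zeta/8$. If some estimate is at least $3\zeta/8$, return that point. Otherwise $\Delta_\mu\le\zeta/2$ at every listed point, and (5) gives $\Delta_\mu(v)\le\zeta$ for all $|v|\le R$. ∎

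### A.5 Completing the proof

Choose an integer $L\ge2$, and then $\xi>0$, such that
$$2(s/L+4L^s\xi)+3\xi\le\beta/2^s .$$
Let $R$ and $\zeta$ be given by Lemma 7.

**Step 1: whitening.** Apply to both distributions the affine map that whitens $e^{O(\Lambda)}$ samples from $\nu$. This preserves the class $\mathcal B_s$. We claim that, with probability at least $0.9$, the transformed $\nu$ satisfies
$$D(\nu)\le\Lambda+1,\qquad \mathbb E_\nu|x|^4\le e^{O(\Lambda)}.\tag{6}$$

By affine equivariance, we may assume $\gamma_0=\gamma$ in the analysis. Then $\mathbb E_\nu|x|^4\le3d^2e^\Lambda$. Each unit projection of $\nu$ has density at most $e^\Lambda$, so the covariance of $\nu$ is at least $e^{-O(\Lambda)}I$. By Chebyshev's inequality, the empirical mean and covariance are accurate within $e^{-C\Lambda}$, for any chosen constant $C$. This gives the moment bound in (6).

Let $\gamma_1$ and $\gamma_2$ be the Gaussians with the true and the empirical parameters. The same accuracy gives $\mathrm{KL}(\gamma_1\|\gamma_2)\le1$. For every non-degenerate Gaussian $\gamma'$, the function $\log(d\gamma_1/d\gamma')$ is quadratic, so
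$$\mathrm{KL}(\nu\|\gamma')=\mathrm{KL}(\nu\|\gamma_1)+\mathrm{KL}(\gamma_1\|\gamma').$$
Taking $\gamma'=\gamma_0$ shows that $\mathrm{KL}(\nu\|\gamma_1)\le\Lambda$. Taking $\gamma'=\gamma_2$ then proves (6).

**Step 2: growing a subspace.** We maintain a subspace $V$, initially $\{0\}$. We show below that its dimension stays $O(\Lambda)$. A *box* is an intersection of $2s$ halfspaces of $V$, and we identify it with the cylinder over it.

In each round, draw $O(\Lambda)$ points from $(\nu+\nu')/2$ and project them onto $V$. For each subset of these points, use linear programming to find a halfspace that cuts it out, if one exists. Let $\mathcal N$ be the set of all intersections of $2s$ of these halfspaces. Then $|\mathcal N|=e^{O(\Lambda)}$.

Symmetric differences of two halfspaces of $V$ have VC dimension $O(\Lambda)$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), the following holds with probability at least $1-e^{-\Lambda}$:
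$$\text{every box }B\text{ has some }B'\in\mathcal N\text{ with }\nu(B\triangle B')\le\xi\text{ and }\nu'(B\triangle B')\le\xi.\tag{7}$$

By estimating masses, split $\mathcal N$ into *heavy* boxes, which have $\nu(B)\ge\xi$, and *light* boxes, which have $\nu(B)\le2\xi$. For heavy $B$, let $\mu_B$ be the law of $x_{V^\perp}$ under $\nu$ given $x_V\in B$. The chain rule and convexity give $\nu(B)D(\mu_B)\le D(\nu)$. By (6), Lemmas 9 and 10 therefore apply to $\mu_B$, with $\Lambda$ replaced by a constant multiple.

Run Lemma 10 on each $\mu_B$. If some run returns a vector $v\in V^\perp$, replace $V$ by $V'=V+\mathbb Rv$ and start a new round. Let $\mu_{B,v}$ be the law of $v\cdot x/|v|$ under $\mu_B$. The chain rule, convexity and Pinsker's inequality give
$$D(\nu_{V'})-D(\nu_V)\ge\nu(B)\,D(\mu_{B,v})\ge\xi\,\Delta_{\mu_B}(v)^2/2\ge\xi\zeta^2/32 .$$
Since $D(\nu_V)\le\Lambda+1$, we always have $\dim V\le32(\Lambda+1)/(\xi\zeta^2)$. So the loop ends after $O(\Lambda)$ rounds. At that point, $\Delta_{\mu_B}\le\zeta$ on the ball of radius $R$ for every heavy $B$.

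**Step 3: the list.** For each heavy $B$, apply Lemma 9 to $\mu_B$ with $\rho=\zeta/3$. This gives a map $\Psi^B$ and a known bound $M_B=e^{O(\Lambda)}$ on $|\Psi^B|^2$. Let $\mathcal T$ consist of:

- the functions $1_B$, for all $B\in\mathcal N$;
- the functions $1_B(x_V)\,\Psi^B_a(x_{V^\perp})\,\Psi^B_b(x_{V^\perp})/M_B$, for all heavy $B$ and all indices $a,b$.

The whole procedure is efficient, and all the events on which we conditioned hold together with probability at least $1/2$. A run that exceeds the time bound is stopped and returns only the zero function.

**Step 4: correctness.** Suppose that $\nu$ and $\nu'$ agree on $\mathcal T$ within $e^{-C_0\Lambda}$, where $C_0$ is large. For heavy $B$, define $\mu'_B$ from $\nu'$ as $\mu_B$ was defined from $\nu$. The second-moment matrices of $\Psi^B$ under $\mu_B$ and $\mu'_B$ differ entrywise by at most $2M_Be^{-C_0\Lambda}/\xi$. They therefore differ by at most $c_0$ in operator norm. By Lemma 9, $\Delta_{\mu'_B}\le2\zeta$ on the ball of radius $R$. So Lemma 7 applies to both $\mu_B$ and $\mu'_B$.

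Light boxes have mass at most $3\xi$ under both distributions. Combining these facts with (7) gives, for $\mu\in\{\nu,\nu'\}$, every box $B$, and every intersection $P$ of $s$ halfspaces of $V^\perp$,
$$|\mu(B\times P)-\mu(B)\gamma(P)|\le4\xi,\qquad |\nu(B)-\nu'(B)|\le3\xi.\tag{8}$$

Let $Q$ be an intersection of $s$ halfspaces of $\mathbb R^d$. Write the $i$-th constraint as $a_i(x_V)+u_i\cdot x_{V^\perp}>0$, or the same with $\ge$, where $a_i$ is affine and $|u_i|\in\{0,1\}$. If $|u_i|=1$, split the range of $a_i$ into $L$ intervals, each of standard Gaussian measure $1/L$. If $u_i=0$, split $V$ according to whether the constraint holds.

These splits partition $V$ into at most $L^s$ boxes. On each box $B$, replacing the $a_i$ by the endpoints of their intervals gives intersections $P_B^-\subseteq P_B^+$ of $s$ halfspaces of $V^\perp$ with
$$B\times P_B^-\subseteq Q\cap(B\times V^\perp)\subseteq B\times P_B^+,\qquad \gamma(P_B^+\setminus P_B^-)\le s/L .$$
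Summing (8) over the boxes yields
$$|\mu(Q)-(\mu_V\otimes\gamma)(Q)|\le s/L+4L^s\xi\qquad\text{for }\mu\in\{\nu,\nu'\}.$$

For fixed $x_{V^\perp}$, the section of $Q$ is a box. By (8) and Fubini's theorem, $(\nu_V\otimes\gamma)(Q)$ and $(\nu'_V\otimes\gamma)(Q)$ differ by at most $3\xi$. Hence $|\nu(Q)-\nu'(Q)|\le\beta/2^s$. Every $f\in\mathcal B_s$ is a combination of $2^s$ such indicators with coefficients in $[0,1]$, which proves the theorem. ∎

## Appendix B. Proofs of Theorem 3 and its corollaries

### B.1 Proof of Theorem 3

**Step 1: running time.** Let $\mathbf e_y$ be the indicator vector of $y$. The potential $\mathbb E|\mathbf e_y-q(x)|^2$ starts below $1$. Each update uses a test whose true residual is at least $\alpha/2$ in absolute value. Projection onto the simplex does not increase the distance to $\mathbf e_y$. So each update lowers the potential by at least $\alpha^2/4$, and there are at most $4/\alpha^2$ updates.

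The quantities $N_0$, $e^\Lambda$ and $1/\alpha$ are polynomial in the stated parameters. Each weight depends on $x$ only through the current vector $q(x)$. The model can therefore be evaluated in polynomial time by replaying the updates in order.

We repeat each call to Theorem 2 logarithmically many times and take the union of the lists. Then, with probability at least $1-\delta$, all calls succeed and all estimates are accurate. We condition on this event.

**Step 2: the final model.** At termination, every test has residual at most $\alpha$ in absolute value. We claim that, for every weight $\omega$ attached to a label $j$ and every $f\in\mathcal B_{s+m}$,
$$|\mathrm{res}(j,\omega f)|\le\beta\,\mathbb E[\omega q_j]+\epsilon_0.\tag{9}$$

The test $(j,\omega)$ gives $|P-P'|\le\alpha$. If Theorem 2 was not called for this weight, then $\min\{P,P'\}\le\epsilon_0/2$. Both numbers are then at most $\epsilon_0$, and (9) follows.

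Otherwise $P,P'\ge\epsilon_0/4$, so $\nu\le(4\kappa/\epsilon_0)\gamma_j\le e^\Lambda\gamma_j$. For $t\in\mathcal T$, we have $|P\,\mathbb E_\nu t-P'\,\mathbb E_{\nu'}t|\le\alpha$, and hence
$$|\mathbb E_\nu t-\mathbb E_{\nu'}t|\le2\alpha/P\le e^{-C_0\Lambda}.$$
Theorem 2 now gives $|P\,\mathbb E_\nu f-P'\,\mathbb E_{\nu'}f|\le\beta P'+\alpha$, which implies (9).

**Step 3: one cardinality.** Fix $c$, $h$ and $r$. Write $S(x)=\mathrm{top}_{r(x)}(h,x)$ and $\phi=\phi_c$. We may assume that $\mathbb E\,c(r(x)^+)<\infty$. For every $k$ that $r$ takes with positive probability, we show that
$$\mathbb P[r=k,\ y\notin S]\ge\mathbb E\big[1_{r=k}(\phi-c(k^+))\big]-\frac{10\beta}\eta\,\mathbb E\phi-2N_0\epsilon_0.\tag{10}$$
If $k^+=n$, this holds because $\phi\le c(n)$. So assume $k^+<n$, and use the notation of Section 3.

Suppose first that $\tau>0$. Then $Z=k^+\tau+T_{k^+}$ and $T_{k^+}\ge\tau$, so
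$$Z\theta=T_{k^+}+(k^+-k)\tau\ge(k^++1-k)\tau\ge\eta k\tau=\eta Z(1-\theta).$$
Thus $\theta\ge\eta/2$ and $Z\theta\ge T_{k^+}$. Since $\phi\le T_{k^+}+c(k^+)$ and $c\ge0$, it follows that
$$\sigma\le2\phi/\eta,\qquad \sigma\theta\ge\min\{T_{k^+},\phi\}\ge\phi-c(k^+).\tag{11}$$
These inequalities also hold when $\tau=0$, because then $\sigma=T_{k^+}=0$.

Now sort the list $(j,J_1,\dots,J_m)$ by the ranking of $h(x,\cdot)$, ordering copies of the same label uniformly at random. Let $f_{j,J,b}(x)$ be $1_{r(x)=k}$ times the probability that the first entry lands among the $b$ lowest. This function depends on $x$ only through $r(x)$ and the $m$ comparisons of $j$ with the $J_i$. So $f_{j,J,b}\in\mathcal B_{s+m}$. Put
$$F_j=\sum_{J,b}\omega_{j,J,b}\,f_{j,J,b}=1_{r=k}\,\omega_j\psi_j .$$
Here $\psi_j(x)$ is the probability that $j$ lands among the $a(x)$ lowest when its $m$ competitors are drawn independently from $\pi(x)$. We bound $F$ under the model and under the true labels.

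*Under the model.* If $j$ is also drawn from $\pi$, the list is exchangeable, so the position of its first entry is uniform. Since $q_j\omega_j=\sigma\pi_j$,
$$\sum_jq_jF_j=1_{r=k}\,\sigma\,\frac a{m+1}\ge1_{r=k}\,\sigma(\theta-2\beta).\tag{12}$$

*Under the true labels.* Suppose that $r(x)=k$, $\tau>0$ and $j\in S(x)$. Each competitor falls outside $S(x)$ with probability at least $\theta$, and it is then ranked below $j$. For $j$ to be among the $a$ lowest, at most $a-1\le(\theta-\beta)m$ competitors can do so. By Chebyshev's inequality, $\psi_j\le1/(4m\beta^2)\le\beta$. Since $\omega_j\le1$, we have in all cases
$$F_y\le1_{r=k,\ y\notin S}+\beta\,\omega_y.\tag{13}$$

*Comparison.* Sum (9) over $(j,J,b)$, first with $f=f_{j,J,b}$ and then with $f=1$. Since $\sum_{j,J,b}q_j\,\omega_{j,J,b}=\sigma$, we get
$$\mathbb E F_y\ge\mathbb E\sum_jq_jF_j-\beta\,\mathbb E\sigma-N_0\epsilon_0,\qquad \mathbb E\,\omega_y\le2\,\mathbb E\sigma+N_0\epsilon_0 .$$
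Combining these with (12) and (13) gives
$$\mathbb P[r=k,\ y\notin S]\ge\mathbb E[1_{r=k}\,\sigma\theta]-5\beta\,\mathbb E\sigma-2N_0\epsilon_0 .$$
Now (10) follows from (11).

**Step 4: all cardinalities.** The selector takes at most $2^s$ values. Summing (10) over them, and using the choices of $\beta$ and $\epsilon_0$, gives
$$\mathbb P[y\notin S]+\mathbb E\,c(r(x)^+)\ge(1-\eta/2)\,\mathbb E\phi-\epsilon/4 .$$
The remaining tests show that the predicted loss is accurate:
$$\mathcal E_c(S_{q,c})-\mathbb E\phi=\sum_j\mathrm{res}(j,1_{j\notin S_{q,c}})\le n\alpha\le\epsilon/2 .$$
Since $(1-\eta/2)^{-1}\le1+\eta\le2$, the theorem follows. ∎

### B.2 Proof of Corollary 4

For each $k$, let $c_k$ vanish at $k^+$ and be infinite elsewhere. Then $S_{q,c_k}(x)=\mathrm{top}_{k^+}(q,x)$. Apply Theorem 3 with $s=0$, $\mathcal C=\{c_1,\dots,c_n\}$ and the constant selector $r=k$. ∎

### B.3 Proof of Corollary 5

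We may assume $\eta\le1$. Apply Theorem 3 with $\eta'=\eta/4$. For $k=1$, we have $k^+=1$. For $k\ge2$, concavity and $\mathsf{cost}(1)\ge0$ give
$$\mathsf{cost}(k^+)\le\frac{k^+-1}{k-1}\,\mathsf{cost}(k)\le(1+2\eta')\,\mathsf{cost}(k).$$
The claim follows from $(1+\eta')(1+2\eta')\le1+\eta$. ∎

## Appendix C. Proof of Proposition 6

Use the labels $\{0,1,\dots,k\}$, and transform a binary example $(x,b)$ as follows. If $b=-1$, set $y=0$ with probability $2/(k+1)$. In all remaining cases, draw $y$ uniformly from $[k]$. Given $x$, label $0$ then has probability $p_0=2\,\mathbb P[b=-1\mid x]/(k+1)$, and every other label has probability $(1-p_0)/k$.

A predictor $S$ of size $k$ omits exactly one label. Let $A=\{x:0\notin S(x)\}$, and let $\mathrm{err}(A)$ be the error of the binary classifier that predicts $+1$ on $A$. Then
$$k\,\mathbb P[y\notin S(x)]=1-\mathbb Ep_0+\mathbb E\big[1_A\,(2\,\mathbb P[b=-1\mid x]-1)\big]=C+\mathrm{err}(A),$$
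where $C=1-\mathbb Ep_0-\mathbb P[b=1]\le1$ does not depend on $S$.

Take the scorer with $h(x,0)=0$ and $h(x,j)=w_j\cdot x+b_j$. Up to a null set, its set $A$ is the intersection of the $k$ halfspaces $\{w_j\cdot x+b_j>0\}$. Let $\mathrm{opt}$ be the least binary error of such an intersection. The assumed guarantee gives
$$C+\mathrm{err}(A)\le(1+\eta)(C+\mathrm{opt})+\eta,$$
so $\mathrm{err}(A)\le\mathrm{opt}+3\eta$. Each statistical query about $(x,y)$ is a statistical query about $(x,b)$, so the reduction also holds in that model. ∎
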